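# A Corrected Local Completeness Theorem for Singleton Background Knowledge, with a Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Du and Zhou (2025) base polynomial-delay listing of maximal ancestral graphs (MAGs) on a local completeness theorem. Correct background knowledge about one vertex is added to a graph compatible with local transformation, and sixteen orientation rules are applied exhaustively. The theorem says that every circle left at that vertex can still be a tail and can still be an arrowhead. We show that the printed statement is false, using 13 vertices and one given arrowhead. We then prove it after one change in the definition of the relation "prior to", allowing both latent confounders and selection variables. The assertion about tails needs no change. Our proof avoids the earlier characterization of valid local structures: it orders a chordal graph and adds arrowheads one at a time. Together with the known update step for a fully oriented vertex, the construction also gives polynomial-delay MAG listing.

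## 1. Introduction

When some variables are unobserved, the causal relations among the others are described by a MAG (Richardson & Spirtes, 2002). Conditional independences determine it only up to Markov equivalence. The equivalence class is summarized by a partial ancestral graph (PAG), in which circles stand for undetermined marks (Zhang, 2008).

One can list the class by orienting circles one at a time, provided that no choice leads to an empty branch. The choices made at a single vertex form *singleton background knowledge (BK)*. The main theorem of Wang et al. (2025, Theorem 1) asserts that their rules R1–R16 detect every mark at that vertex which such BK implies.

Their proof imports a characterization of valid local structures by four conditions (Wang et al., 2024a). It converts one of these, "bridgedness", into a statement about paths, and then checks all four conditions twice, once for tails and once for arrowheads. We replace this apparatus by a direct construction, which also exposes a case that the printed rules miss. We make three contributions.

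1. We give a counterexample to the printed theorem (Prop. 1). Thus the statement cannot be proved exactly as written.
2. We prove the theorem for the same graphs and the same BK, with one definition corrected (Thm. 1). The proof uses none of the lemmas of Wang et al. (2025) and no earlier completeness result for BK.
3. We recover polynomial-delay listing from the construction and the update step of Wang et al. (2024a), with a worst-case bound on the delay (Thm. 2).

## 2. Preliminary

An edge has a tail, an arrowhead or a circle at each end, and ∗ denotes any mark. A graph with such edges is a *partial mixed graph (PMG)*. A path is *uncovered* if its consecutive triples are unshielded. It is *possible directed* if no edge has an arrowhead at its first vertex or a tail at its second.

V is *anterior* to W if V = W or some walk from V to W has a tail at the first vertex of each edge. A graph without circles is *ancestral* if no edge V ←∗ W has V anterior to W, and no vertex has both an arrowhead and an undirected edge. It is a *MAG* if, in addition, any two nonadjacent vertices can be m-separated. Two vertices are m-connected given **Z** exactly when they are joined by an *open* walk, one whose colliders lie in **Z** and whose other vertices do not (van der Zander et al., 2019, Sec. 2.1). Equivalent MAGs have the same adjacencies and unshielded colliders.

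Let 𝕄 arise from a PAG by orienting some circles. A *model* is a MAG in the class of that PAG with all tails and arrowheads of 𝕄. *Singleton BK* at X orients some circles at X. It is *correct* if some model satisfies it.

**Definition 1** (Wang et al., 2024a). 𝕄 is *compatible with local transformation*, or *compatible*, if the following hold.

- **Chordal.** The edges ∘–∘ form a chordal graph.
- **Balance.** If A ∗→ B ∘–∗ C, then A ∗→ C, and this edge is not bi-directed when A → B. If A –∘ B ∘–∗ C, then A and C are adjacent. Their edge is A –∘ C when B ∘–∘ C, and is A → C or A ∘→ C when B ∘→ C.
- **Complete.** Each circle is a tail in some model and an arrowhead in another.
- **Constructive.** Turning every –∘ and ∘→ into →, and orienting the edges ∘–∘ acyclically without unshielded colliders, always gives a model. We call these models *standard*.

Every PAG is compatible. By Complete, a vertex with a circle has no undirected edge, and U –∘ V is impossible if V has an arrowhead.

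A vertex order is *perfect* if the earlier neighbors of each vertex form a clique. In a chordal graph, any ordered clique can begin a perfect order (Tarjan & Yannakakis, 1984). Orienting the edges ∘–∘ along a perfect order gives a standard model.

**Definition 2** (Wang et al., 2024b; 2025). A path K₁ ∘–∘ ⋯ ∘–∘ Kₙ, n ≥ 2, is *unbridged*, with *ends* C and C′, if C ←∘ K₁, Kₙ ∘→ C′, C ↔ C′, and the resulting cycle has no chord. It is unbridged *relative to* any set containing both ends.

## 3. The Main Results

Sec. 3.1 describes the counterexample, Sec. 3.2 gives the corrected theorem, and Sec. 3.3 applies the construction to listing. The rules are recalled in App. A, and all proofs are in App. B.

### 3.1. Revisiting the relation "prior to"

Let X ∘–∗ B in a PMG H. We say that a set **F** *forces* B at X if one of the following holds in H.

1. B is a parent of a member of **F**.
2. An uncovered possible directed path ⟨X, B, …, K⟩ ends at a parent of a member of **F**.
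3. Put **S** = **F** ∪ {V : V ∗→ X}. There is an unbridged path relative to **S**, disjoint from **S** and not containing B, such that each of its vertices K ends an uncovered possible directed path ⟨X, B, …, K⟩.

**Definition 3.** Let X ∘–∗ T. A vertex B is *prior to* T relative to X if there is a sequence T = F₀, F₁, …, Fₜ = B, t ≥ 1, in which each Fᵢ with i ≥ 1 is forced at X by

- the set {Fᵢ₋₁}, in the **printed version** (Wang et al., 2025, Def. 3);
- some subset of {F₀, …, Fᵢ₋₁}, in the **cumulative version**.

Only one rule uses this definition.

> **R14.** Let X ∘→ T, and let two distinct vertices be prior to T relative to X. Suppose that (a) they are the ends of an unbridged path all of whose vertices K satisfy X ∘–∗ K, or (b) they are nonadjacent. Then orient X → T.

The printed version misses an unbridged path whose two ends both acquire their arrowheads at X as a consequence of X ←∗ T. To exploit this, let **W** consist of X, Bₛ and Kₛᵢ, and let 𝒫 have the following edges, for all i, j, s ∈ {1, 2}:

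- X ∘–∘ Bₛ, Bₛ ∘–∘ Kₛᵢ, Kₛ₁ ∘–∘ Kₛ₂ and Y₁ ∘–∘ Y₂;
- C₁ ↔ C₂, T₁ ↔ T₂ and Cᵢ → Yⱼ;
- V ∘→ Cᵢ for V ∈ {X, B₁, B₂, K₁ᵢ, K₂ᵢ};
- V ∘→ Tᵢ for V ∈ **W** ∪ {C₁, C₂, Yᵢ}.

**Proposition 1.** *𝒫 is a PAG, and the BK X ←∗ T₁ is correct. Every MAG in the class that satisfies this BK has X → T₂. Yet, with the printed version of Def. 3, none of R1–R16 applies after the BK is added, so X ∘→ T₂ remains.*

With the cumulative version, {T₂} forces C₁ and C₂, which together force B₁ and B₂. Then R14(b) gives the missing tail.

### 3.2. The corrected theorem

**Proposition 2.** *With either version of Def. 3, R1–R16 are sound: a mark they add to a PMG H holds in every model having the marks of H.*

**Theorem 1** (Locally complete). *Let 𝕄 be compatible. Let H be obtained by adding correct singleton BK at X and applying R1–R16, in any order, until none applies. Suppose X ∘–∗ T in H.*

*(a) With either version of Def. 3, some model satisfies the BK and has X –∗ T.*

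*(b) With the cumulative version, some model satisfies the BK and has X ←∗ T. This also holds with the printed version, provided that no unbridged path of H has both ends prior to the same vertex, relative to the same vertex.*

The proof rests on a statement about 𝕄 that mentions no rules. Let **N** = {V : X ∘–∗ V in 𝕄}. Call **C** ⊆ **N** *valid* if some model has X ←∗ V for V ∈ **C** and X –∗ V for V ∈ **N** ∖ **C**.

**Definition 4.** An *obstruction* to **C** consists of a path ⟨X = U₀, …, Uᵣ⟩, r ≥ 0, a set **K**, and a set **E** ⊆ **C**, with these properties in 𝕄.

1. Either **K** = {K}, **E** = {C} and K → C; or **K** is an unbridged path with set of ends **E**, and no vertex of **K** has a tail toward **C**.
2. For each K ∈ **K**, the path ⟨U₀, …, Uᵣ, K⟩ is uncovered, possible directed and disjoint from **C**.
3. Uᵢ ∘→ C for every i and every C ∈ **E**.

The second vertices of these paths are the *entries*. Thus the only entry is U₁ if r ≥ 1, and the entries are the members of **K** if r = 0.

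**Proposition 3.** *Let 𝕄 be compatible, and let **C** ⊆ **N** be a clique containing every V with V –∘ X. Then **C** has an obstruction, or **C** is valid through a model whose undirected edges are those of 𝕄.*

To prove Thm. 1, we start from the arrowheads we want and add entries until no obstruction remains. The rules guarantee that the growing set stays a clique and avoids the known tails.

### 3.3. Polynomial-delay MAG listing

The listing algorithm of Wang et al. (2025) never discards a branch. With the printed rules, it can therefore choose both X ↔ T₁ and X ↔ T₂ in Prop. 1 and leave the class. By Thm. 1, the cumulative version prevents such choices.

Prop. 3 also lets us test the branches directly. For listing only, we use the *update step* of Wang et al. (2024a, Theorem 2). Given a compatible 𝕄 and a valid choice of all marks at one vertex, it computes in polynomial time a compatible PMG whose models are exactly the models of 𝕄 with those marks.

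**Theorem 2.** *Let a PAG have d vertices and m edges, and let u bound the cost of one update step. Its MAGs can be listed, each once, with delay O(md(d+m) + du). The average time per MAG is O(md(d+m) + u).*

With the estimate u = O(m³d⁴) of Wang et al. (2025), this gives their average bound.

## 4. Related Works

Several ingredients come from earlier work. The possible descendants of X outside **C**, and the two kinds of obstruction, originate with Wang et al. (2023; 2024a; 2024b). The last of these papers also enlarges a set of arrowheads iteratively. Starting a chordal orientation at a chosen clique is familiar from DAGs (Meek, 1995; Wienöbst et al., 2023).

Lemma 2 is the sufficiency part of the mark-change criterion of Zhang and Spirtes (2005) and Tian (2005). We reprove it to allow undirected edges. Our choice of the next edge to change follows Chickering (1995) and Zhang and Spirtes (2005).

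Wang and Zhou (2026) prove that complete orientation under general BK is NP-hard. With two additional rules, they also give a broader guarantee for singleton BK, which they present as an extension of the 2025 theorem. Prop. 1 does not address that larger rule set, and we have not compared our argument with the proofs in their appendices.

## 5. Conclusion

The rules R1–R16 are locally complete for correct singleton BK on compatible graphs when "prior to" is cumulative, and they are not with the printed definition. The required MAGs come from one chordal order followed by single mark changes.

## A. Orientation Rules

The numbering is that of Wang et al. (2025). R1–R10 are the sound rules of Zhang (2008). R11–R13 come from Wang et al. (2024b) and Venkateswaran and Perković (2024). Besides R14, the proof of Thm. 1 applies only the rules below.

- **R1.** If A ∗→ B ∘–∗ R with A, R nonadjacent, orient B → R.
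- **R2.** If A ∗–∘ R, and A → B ∗→ R or A ∗→ B → R, orient A ∗→ R.
- **R6.** If A — B ∘–∗ R, orient B –∗ R.
- **R7.** If A –∘ B ∘–∗ R with A, R nonadjacent, orient B –∗ R.
- **R11.** Let X ∘–∗ B and **S** = {X} ∪ {V : V ∗→ X}. If an uncovered possible directed path ⟨X, B, …, K⟩ ends at an ancestor of **S**, orient X ←∗ B.
- **R12.** Let X ∘–∗ B. If condition 3 of Sec. 3.1 holds with **F** = {X}, orient X ←∗ B.
- **R13.** If D ∗→ C –∗ B ∗–∘ A, where A is adjacent to C and D, and B, D are nonadjacent, orient A –∗ B.
- **R15.** If A –∗ B → R and A ∘→ R, orient A → R.
- **R16.** At a vertex with an arrowhead, turn every incident edge –∘ into →.

The only arrowheads in the premises of R3 and R4 are at colliders or on directed edges. The premises of R5–R10 need no bi-directed edge.

## B. Proofs

Two abbreviations always refer to 𝕄. We write U ⇝ V if the edge from U to V is possible directed, and U ⇒ V if U → V or U ∘→ V. A walk is *plain* if all its consecutive triples are unshielded and are not colliders in 𝕄. Uncovered possible directed paths are plain. So is an unbridged path extended to its two ends.

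### B.1. Supporting lemmas

**Lemma 1.** *Let H be closed under the rules and have a model.*

*(a) In a model, or in H, suppose an edge of a plain walk has a tail at its first vertex or an arrowhead at its second. Then every later edge has a tail at its first vertex.*

*(b) In a model, each vertex of an unbridged path is anterior to one of the ends.*

*(c) Adjacent vertices joined by a path of edges ∘–∘ in 𝕄 are joined by an edge ∘–∘. If U ⇝ V ⇝ W and U, W are adjacent, then U ⇝ W. Hence shortest possible directed paths within a vertex set are uncovered.*

*Proof.* (a) Let U, V, W be consecutive, with UV as described. In a model, UV is undirected or has an arrowhead at V. Either way V has a tail on VW. So in H that mark is not an arrowhead, and R1, R6 and R7 exclude a circle. Now iterate.

(b) The vertex is not a collider, so it has a tail on one side. Apply (a) in that direction.

(c) Suppose U ∗→ W or U –∘ W. Balance carries this kind of edge from W along the path to the vertex next to U, which is absurd. An undirected edge is excluded by Complete. This proves the first claim, and the second when both edges are ∘–∘. Otherwise some standard model has U → V → W, hence U → W. ∎

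**Lemma 2.** *Let G be ancestral, and suppose that changing A → B to A ↔ B gives an ancestral graph G′. Suppose V is adjacent to B whenever G has a path V ∗→ Q₁ ↔ ⋯ ↔ Qₖ = A, k ≥ 1, in which every Qᵢ is a parent of B. Then G and G′ have the same m-separations.*

*Proof.* Let **Q** be the set of vertices reached from A by bi-directed paths through parents of B in G. Take a shortest open walk between two given vertices, in either graph. It is open in the other graph too, unless it contains the edge AB next to an edge that has an arrowhead at A in G′. Suppose it does, and read the walk so that this second edge comes first.

Go backward from this occurrence of A to the first occurrence V that is not a collider belonging to **Q**. Let Q ∈ **Q** be its successor. We shorten the section from V to B.

If V = B, both ends of the section have arrowheads at B. Deleting the section leaves an open walk.

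If V ≠ B, then V ∗→ Q, so V is adjacent to B. Their edge has an arrowhead at B, since V ∗→ Q → B in G. Replace the section by this edge. The status of B is unchanged, and so is that of V:

- If V → B, then V was not a collider, for otherwise V ∈ **Q**.
- If V ↔ B, then V ↔ Q. Otherwise V → Q → B would violate ancestrality of G, or of G′ when V = A.

In each case we get a shorter open walk, a contradiction. ∎

### B.2. Proof of Proposition 1

**𝒫 is a PAG.** Orient 𝒫 in any way allowed by Constructive. The result is ancestral. An inducing path between nonadjacent vertices would have inner vertices C₁, C₂ and endpoints in **W**, or inner vertices T₁, T₂. In neither case is an inner vertex an ancestor of an endpoint. So the graph is a MAG (Richardson & Spirtes, 2002, Theorem 4.2).

All these MAGs have the same adjacencies and unshielded colliders. None has a collider discriminated by a path, since that needs two bi-directed edges at one vertex. These facts imply that they are Markov equivalent (Spirtes & Richardson, 1996).

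Every arrowhead at Cᵢ or Tᵢ belongs to an unshielded collider. The unshielded noncollider ⟨X, Cᵢ, Yⱼ⟩ then gives Cᵢ → Yⱼ. So all tails and arrowheads of 𝒫 are invariant.

Each edge ∘–∘ can be oriented both ways. For the edges ∘→, fix R = Tᵢ or R = Cᵢ. The non-neighbors of R are Y₃₋ᵢ in the first case, and K₁,₃₋ᵢ and K₂,₃₋ᵢ in the second. Orient the edges ∘–∘ starting from X, with these vertices last. Then no non-neighbor of R sends an arrowhead to a parent of R.

Now make the edges from the parents of R bi-directed one by one, latest parent first. Each step preserves ancestrality, and Lemma 2 applies. Hence every circle is non-invariant, and 𝒫 is the PAG. The choice R = T₁ gives a MAG in which X ↔ T₁ is the only arrowhead at X. In particular, the BK is correct.

**The tail is implied.** The unbridged paths of 𝒫 are Y₁ ∘–∘ Y₂, with ends T₁, T₂, and the two paths Kₛ₁ ∘–∘ Kₛ₂, with ends C₁, C₂. In any model, Lemma 1(b) makes Y₁ anterior to {T₁, T₂}. The same follows for C₁ and C₂, and then for both Kₛ₁.

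Since B₁ and B₂ are nonadjacent, X has a tail toward some Bₛ. By Lemma 1(a), X is anterior to Kₛ₁, hence to T₁ or T₂. So X ↔ T₁ implies X → T₂.

**No printed rule applies.** Let H be 𝒫 with X ↔ T₁. By Prop. 2 no rule applies to 𝒫, so any application to H must use the new arrowhead.

In H, X has no other arrowhead and no tail. The vertex T₁ has no parent and is adjacent to every other neighbor of X. There is no edge –∘. These facts exclude R1–R10, R13, R15 and R16.

No edge ∘→ points to X, so H has no new unbridged path. Thus only R11, R12 and R14 at X remain. The first two would add a second arrowhead at X, which the MAG found above shows to be unsound.

For R14, no neighbor of X has a parent, so conditions 1 and 2 never hold. Condition 3 for a single vertex F needs both ends in {F, T₁}. So F = T₂, and the unbridged path is Y₁ ∘–∘ Y₂. An uncovered path starting with X, Bₛ can continue only to some Kₛᵢ. It stops there, because every other neighbor of Kₛᵢ is adjacent to Bₛ.

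Thus only C₁ and C₂ are prior to any vertex. They are adjacent, and X has no neighbor on an unbridged path. So R14 does not apply. ∎

### B.3. Proof of Proposition 2

Fix a model with the marks of H. R1–R10 are sound by Zhang (2008). R15 and R16 follow from ancestrality.

In R11 and R12, a tail at X on XB would, by Lemma 1(a,b), make X anterior to a vertex V with V ∗→ X. This is impossible.

In R13, suppose B ∗→ A. Then C → B and A → D, and ancestrality gives C ↔ A. A set separating D from B must contain C and A. The path D ∗→ C ↔ A ←∗ B is then open, contradicting maximality.

In R14, suppose X ←∗ T. By the argument for R11 and R12, if all members of **F** have arrowheads into X, so does every vertex that **F** forces. Hence so does every vertex prior to T. Case (b) then gives a new unshielded collider at X. In case (a), K₁ is anterior to an end, so K₁ ∗→ X. With the end not adjacent to K₁, this again gives a new unshielded collider. ∎

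### B.4. Proof of Proposition 3

**Lemma 3.** *Let ⟨V₀, …, Vₜ⟩, t ≥ 1, be an uncovered possible directed path in 𝕄 that avoids C. Suppose V₀ ∘–∗ C, and Vₜ –∗ C or Vₜ ∘→ C. If no Vᵢ with i < t has a tail toward C, then Vᵢ ∘→ C for all i < t, and Vₜ ⇒ C.*

*Proof.* Take a standard model with V₀ → V₁, and with C → V₀ if C ∘–∘ V₀. It contains V₀ → ⋯ → Vₜ → C, hence V₀ → C. So 𝕄 has V₀ ∘→ C. As C has an arrowhead, Vₜ –∘ C is impossible, and Vₜ ⇒ C.

Suppose t > 1, and let j ≥ 1 be least with Vⱼ adjacent to C. The standard model has Vⱼ → C. If j > 1, the walk ⟨C, V₀, …, Vⱼ, C⟩ is plain. In a model with C ∗→ V₀, which exists by Complete, V₀ would then be anterior to C. So j = 1 and V₁ ∘–∗ C. Apply induction to ⟨V₁, …, Vₜ⟩. ∎

*Proof of Prop. 3.* Let **D** consist of X and the vertices it reaches in 𝕄 by possible directed paths avoiding **C**.

**Case 1: a vertex of D has a tail toward C.** Take a shortest possible directed path in **D** from X to such a vertex. By Lemmas 1(c) and 3, it gives an obstruction.

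Assume from now on that there is no such tail. Let Γ be the undirected graph on **D** ∪ **C** formed by the edges within **C**, the edges ∘–∘ within **D**, and the edges V ∘–∗ C with V ∈ **D** and C ∈ **C**.

**Case 2: Γ is not chordal.** By Chordal, a chordless cycle of length at least four meets the clique **C**. Write it as C, K₁, …, Kₙ, C′, with n ≥ 2, all Kᵢ ∈ **D**, and possibly C = C′.

The cycle has no chord in 𝕄 either. For two vertices Kᵢ, this is Lemma 1(c). An edge between Kᵢ and C has no tail at Kᵢ. It has no arrowhead there, since Balance would carry that arrowhead to K₁. So the edge belongs to Γ. The same holds for C′.

A model with C ∗→ K₁ contains K₁ → ⋯ → Kₙ → C′. Hence C ≠ C′, and the edge CC′ has an arrowhead at C′. The collider C ∗→ C′ ← Kₙ is unshielded, so both its arrowheads are in 𝕄. By symmetry, **K** = {K₁, …, Kₙ} is an unbridged path with ends C, C′. It does not contain X, which is adjacent to both ends.

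Take a shortest possible directed path in **D** from X to **K**, and let ⟨U₀, …, Uᵣ⟩ be its part before **K**. Its extension by any Kᵢ with Uᵣ ⇝ Kᵢ is also shortest, hence uncovered.

Suppose Uᵣ ⇝ Kᵢ with i < n. If Uᵣ were not adjacent to Kᵢ₊₁, Lemma 3 applied to ⟨U₀, …, Uᵣ, Kᵢ, …, Kₙ⟩ would make Kᵢ adjacent to C′. So Uᵣ ⇝ Kᵢ₊₁, by Lemma 1(c). By symmetry, Uᵣ ⇝ Kᵢ for all i. Lemma 3, applied to the paths to K₁ and Kₙ, gives property 3 of Def. 4. We have an obstruction.

**Case 3: Γ is chordal.** Take a perfect order of Γ that begins with **C** and then X. Every edge ∘–∘ meeting **D** belongs to Γ; orient it by this order. Orient the other edges ∘–∘ by a perfect order of the chordal graph they form. No such edge points out of **D**, so we obtain a standard model. In it, every directed edge from **D** to **C** comes from an edge ∘→ of 𝕄.

We make these edges bi-directed one at a time. Let G be the current model. Among the remaining ones, choose A → B with endpoints closest in a topological order of G.

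All children of **D** lie in **D** ∪ **C**. So another directed path from A to B would contain a remaining edge with closer endpoints. Also, A has a circle in 𝕄, so it has no undirected edge in G. Hence the change preserves ancestrality.

To apply Lemma 2, it suffices to exclude a path

V ∗→ Q₁ ↔ ⋯ ↔ Qₖ in G, with Qₖ ∈ **D**, every Qᵢ → B, and V not adjacent to B.

Take a shortest one. Then Q₁, …, Qₖ₋₁ ∉ **D**, and Qₖ ∘→ B in 𝕄.

Suppose k = 1. If 𝕄 has V ∗→ Q₁ or V –∘ Q₁, Balance makes V adjacent to B. Otherwise we created the arrowhead at Q₁, by orienting an edge ∘–∘ or by an earlier change. Then V and B are both earlier neighbors of Q₁ in Γ, so again they are adjacent.

Suppose k ≥ 2. On bi-directed edges of G, every arrowhead outside **D** is already in 𝕄. The arrowhead at Q₁ on VQ₁ is also in 𝕄. Otherwise G has V → Q₁ and Balance gives Q₂ ∗→ V. Ancestrality then gives V ↔ Q₂, and we have a shorter path. Thus Q₁, …, Qₖ₋₁ are colliders of the path in every model.

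Let **Z** separate V and B. The paths ⟨V, Q₁, …, Qᵢ, B⟩ in G show successively that every Qᵢ lies in **Z**. By Complete, some model has Qₖ ←∗ B. In this model, let j be least with Qⱼ ←∗ B.

Then Qⱼ is a collider on ⟨V, Q₁, …, Qⱼ, B⟩. This is clear if j < k. If j = k, a tail at Qₖ toward Qₖ₋₁ would make Qₖ anterior to B. So this path is open given **Z**, contradicting Markov equivalence.

Each change therefore gives a model. In the last one, X ←∗ C for all C ∈ **C**. Every V ∈ **N** ∖ **C** has X ∘→ V or X ∘–∘ V in 𝕄, so X → V throughout the construction. Hence **C** is valid, and no undirected edge was added. ∎

We record two further facts.

- **The empty set is always valid.** If some V –∘ X, take a model with V — X. Otherwise take a standard model with X first.
- **Entries are implied.** Given an obstruction, each vertex of **K** is anterior to a member of **E** in every model. So, by Lemma 1(a), a model with arrowheads at X from all of **E** has X ←∗ B for every entry B.

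### B.5. Proof of Theorem 1

**Lemma 4.** *Suppose X ∘–∗ S in 𝕄, X is adjacent to B and C, and B ⇒ C ⇒ S. Then B ⇒ S.*

*Proof.* If B and S are nonadjacent, every model has C → S, and hence so does 𝕄. R13 then orients the circle at X, contradicting Complete. So they are adjacent, and B → S in every standard model. Since S has an arrowhead in 𝕄, this leaves only B ⇒ S. ∎

*Proof of Thm. 1.* By Prop. 2, every model satisfying the BK has all marks of H. Fix one such model M₀. For the induction in Step 3, we let X be *any* vertex with a circle in H. Put

**A** = {V ∈ **N** : V ∗→ X in H},  **L** = {V : V –∘ X in H}.

By R6, **A** ∪ **L** contains every V with V –∘ X in 𝕄. By R1 and R7,

(★) each member of **A** ∪ **L** is adjacent to every other vertex V with X ∘–∗ V in H.

Also, **A** is a clique, because M₀ has no new unshielded collider. Call a clique **C** *admissible* if **A** ∪ **L** ⊆ **C** ⊆ **N** and X has no tail toward **C** in H. Then **A** ∪ **L** is admissible, and Prop. 3 applies to every admissible set.

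**Step 1: how an obstruction appears in H.** Take an obstruction to an admissible set.

(i) *No entry, and no vertex of **K**, has an arrowhead into X in H.* These vertices lie outside **A** and are descendants of X in a standard model.

(ii) *If an entry B has X ∘–∗ B in H, the paths through B are possible directed in H.* Otherwise Lemma 1(a), applied to the reversed path, gives B –∘ X. Then B ∈ **L**, which is false.

(iii) *Either K → C in H for some K ∈ **K** and C ∈ **E**, or **K** is an unbridged path of H.* Indeed, if any circle of the unbridged path has been oriented, Lemma 1(a) gives K₁ → C or Kₙ → C′.

(iv) ***E** is disjoint from **L** and is not contained in **A**.* The first claim holds because X ∘→ C for C ∈ **E**. Suppose **E** ⊆ **A**. Every entry B then has X ←∗ B in M₀, hence X ∘–∗ B in H by (i). In the first alternative of (iii), R2 or R11 applies. In the second, R12 applies if r ≥ 1. If r = 0, the entry K₁ is not adjacent to C′, contradicting (★).

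**Step 2: tails.** By (iv), **A** ∪ **L** has no obstruction, so it is valid. If **A** ≠ ∅, then **L** = ∅ by R16. Since the empty set is also valid, **A** is always valid. This proves (a).

At the BK vertex, the model that Prop. 3 gives for **A** ∪ **L** satisfies the BK. We take it as M₀ from now on. Thus the undirected edges of M₀ are those of 𝕄.

**Step 3: arrowheads.** We prove that, whenever X ∘–∗ T in H, some model has X ←∗ T and all tails and arrowheads that H has at X. By induction along M₀, we may assume this for the children of X in M₀.

Start with **C** = **A** ∪ **L** ∪ {T}, which is admissible by (★). While **C** has an obstruction, we add an entry and keep **C** admissible. We maintain the following for each added vertex V.

- **(I1)** X ∘–∗ V in H, and V is prior to T.
- **(I2)** V ⇒ T, and X ∘→ T.
- **(I3)** If X ∘→ V in 𝕄, then in every model V is anterior to some S ∈ **A** ∪ {T} with V ⇒ S.

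When the process stops, **C** is valid by Prop. 3, and we are done.

So take an obstruction. By (iv), **E** ∖ **A** is nonempty, and each of its members is T or an added vertex. In particular, X ∘→ T. Let

**S** = {S ∈ **A** ∪ {T} : C = S or C ⇒ S for some C ∈ **E**}.

Then T ∈ **S**. By (I3), in every model each vertex of **K** is anterior to a member of **S**.

Call the obstruction *frontal* if r = 0 and **K** is an unbridged path of 𝕄. If it is not frontal, it has one entry B, and B ⇒ C for all C ∈ **E**. Lemma 4 then gives B ⇒ S for all S ∈ **S**.

We now find an entry B that is prior to T and satisfies B ⇒ T, following the alternatives in (iii).

**Case 1: K → C in H.** Let B be the entry on the path to K. Suppose X –∗ B in H. By Lemma 1(a), every edge of that path has a tail at its first vertex. So each Uᵢ is anterior to C in M₀, and UᵢC is not bi-directed in H. R15 now gives Uᵣ → C, …, U₀ → C in H, contradicting admissibility.

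Hence X ∘–∗ B in H. By R2 and R11, C ∉ **A**. The set {C} forces B, so B is prior to T. Finally B ⇒ C, so B ⇒ T by (I2) and Lemma 4.

**Case 2: K is an unbridged path of H.** We first show that *every entry B is adjacent to all of **S** and satisfies B ⇒ T*. Only the frontal case remains to be checked.

There, a vertex S ∈ **A** is adjacent to all of **K** or to none of it. Otherwise S is adjacent to some Kᵢ but not to the next or previous vertex Kⱼ. By (i) and (★), X –∗ Kⱼ in H, so R13 orients the circle at Kᵢ on KᵢKⱼ.

Thus neither end lies in **A**. The ends are joined by ↔, so by (I2) neither is T, and both are added vertices. By Lemma 4, each member of **S** is adjacent to K₁ or Kₙ. Hence each member of **S** ∩ **A** is adjacent to all of **K**. Lemma 4 also gives K₁ ⇒ T and Kₙ ⇒ T. No Kᵢ has a tail toward T in 𝕄, so Lemma 3 gives Kᵢ ∘→ T for all i.

Next, *no entry B has X –∗ B in H*. Suppose one does. Then B is a child of X in M₀. By R15, H does not have B → T, so it has B ↔ T or B ∘→ T. Hence some model M has B ←∗ T and all tails and arrowheads of H at B. In the first case take M₀, and in the second use the induction hypothesis.

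For S ∈ **S** ∩ **A**, R16 gives X → B in H. Ancestrality of M₀ and R2 then give S ∗→ B in H. So in M, B has an arrowhead from every member of **S**. But B is anterior in M to a vertex of **K**: either B ∈ **K**, or by Lemma 1(a) H has a tail at B on the next edge of the path. Thus B is anterior to a member of **S**, a contradiction.

All entries B therefore have X ∘–∗ B in H. If the obstruction were frontal, R14(a) would orient X → T. So r ≥ 1. By (i) and (ii), **E** ∖ **A** forces the entry B through condition 3, and B is prior to T.

**Adding B.** In both cases, B is adjacent to **A** ∪ **L** by (★), to T because B ⇒ T, and to the added vertices by R14(b). So **C** ∪ {B} is admissible, and B satisfies (I1) and (I2).

Since B is adjacent to all of **E**, the obstruction is not frontal, and B ⇒ S for all S ∈ **S**. If X ∘→ B in 𝕄, Lemma 1(a) makes B anterior to a vertex of **K** in every model. This gives (I3) and proves (b) for the cumulative version.

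That version was needed only in Case 2 with |**E** ∖ **A**| = 2. There both ends are added vertices, hence prior to T. The proviso in (b) excludes this, so under it the same proof works for the printed version. ∎

### B.6. Proof of Theorem 2

We first test whether some model of a compatible 𝕄 has prescribed arrowheads and tails at the circles of X. If no arrowhead is prescribed, the answer is yes, because the empty set is valid.

Otherwise let **C** consist of the vertices with prescribed arrowheads into X and all V with V –∘ X. Repeat the following steps.

1. Answer no if **C** is not a clique, is not contained in **N**, or meets a prescribed tail.
2. Answer yes if Case 3 in the proof of Prop. 3 holds.
3. Otherwise add an entry of the obstruction found there.

Every model with the prescribed marks has arrowheads at X from all of **C**, initially by ancestrality and afterward because entries are implied. So both answers are correct. A round needs breadth-first searches and a chordality test that returns a chordless cycle on failure. This takes O(d+m) time (Tarjan & Yannakakis, 1984; 1985). There are at most d rounds.

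To list the MAGs, choose a vertex with circles and branch depth-first on its circles, entering only branches that pass the test. When the vertex is fully oriented, apply the update step and continue. Each MAG is reached exactly once, and every branch entered leads to an output.

A root-to-leaf path contains at most 2m decisions and d updates, which gives the delay bound. By Complete, each vertex chosen has at least two valid orientations. So there are fewer than two updates per output on average. ∎
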